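# Direct Estimation of Sparse Hessian Matrices Without Graph Coloring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direct method estimates a sparse Hessian matrix of order $n$ by reading each element from a single difference of gradients. If its groups must partition the columns, it can need $n^{1/3}$ differences for a sparsity structure that three differences determine. We find the worst-case cost of direct methods when the groups may overlap. Let $k$ be one plus the degeneracy of the adjacency graph; this number is within a factor of two of the optimum over all methods. We show that
$$O\big(k\log n\,\log(2+k/\log n)\big)$$
groups always suffice and can be found in randomized polynomial time, and that this order is attained whenever $3\le k\le n^{1/10}$. Thus the largest ratio between the best direct method and the best method of any kind is $\Theta(\log^2 n)$. We also find the cost of numerical stability. For $k\ge\log n$ and bounded steps, the worst-case number of differences needed by an arbitrary method to magnify errors by at most $K\ge1$ in the Frobenius norm is $\Theta(k+k\log n/\log(kK))$. Finally, substitution with overlapping groups needs at most $(1+\epsilon)k+O_\epsilon(\log(2k)\log n)$ differences.

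## 1. Introduction

Newton-type methods for large optimization problems need the Hessian matrix $A$, and often only the gradient is available. One difference of gradients approximates one product $Ad$. The estimation problem is then to choose few directions $d_1,\dots,d_p$ from which a symmetric matrix with a known sparsity structure can be recovered, and to recover it cheaply and accurately.

Powell and Toint [1979] introduced two kinds of methods that use symmetry. A direct method finds every element as a component of some $Ad_t$. A substitution method finds the elements one after another. Coleman and Moré [1982] showed that when the directions come from a partition of the columns, both kinds are graph coloring problems, and that both problems are NP-complete. Coleman and Cai [1986] extended the theory of substitution, and Gebremedhin, Tarafdar, Manne, and Pothen [2007] showed that the star and acyclic coloring problems which arise are hard to approximate within $n^{1/3-\epsilon}$.

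Coleman and Moré also gave an example in which overlapping groups lower the cost of a direct method from $3m$ to $2m+1$ differences. They proposed the study of such methods because indirect methods cost more arithmetic and may magnify errors. This raises two questions. How far from optimal can the best direct method be, once partitions are abandoned? And is the magnification of errors a defect of particular algorithms, or does every economical method suffer from it? We answer both questions in the worst case.

Some related results are known. For Jacobian matrices, Hossain and Steihaug [2013] characterized optimal direct methods by a coloring of a larger graph. Musco and Ramesh [2026] showed that degeneracy determines, within a factor of two, the number of exact products needed to recover a matrix. Their method solves dense linear systems and is not direct. Overlapping groups also occur as transmission schedules in radio networks, for which Alon, Bar-Noy, Linial, and Peleg [1992] obtained bounds of order $\Delta\log\Delta$ in terms of the maximum degree $\Delta$. These schedules read every off-diagonal element in both of its rows. They cannot use symmetry, which is what makes a dense row cheap.

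Section 2 defines the covering problem and recalls that the optimum over all methods lies between $k/2$ and $k$, where $k$ is one plus the degeneracy. Section 3 constructs, for every structure of order $n$, a direct method with
$$O\big(k\log n\,\log(2+k/\log n)\big)\tag{1.1}$$
groups. Section 4 shows that (1.1) is best possible in the worst case for $3\le k\le n^{1/10}$. This is our main result. It follows that overlapping groups reduce the worst-case loss of direct methods from a power of $n$ to order exactly $\log^2n$.

Section 5 treats arbitrary real directions with bounded components. For $k\ge\log n$, the worst-case number of directions needed to keep the magnification of errors in the Frobenius norm at most $K\ge 1$ is
$$\Theta\Big(k+\frac{k\log n}{\log(kK)}\Big).\tag{1.2}$$
In particular, if $\log n\le k\le n^{o(1)}$, then on some structures every method with $O(k)$ directions magnifies errors by a power of $n$.

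Section 6 shows that substitution with overlapping groups attains the smallest-last bound $k$ up to a factor $1+\epsilon$ and an additive polylogarithmic term. We end with some open questions.

## 2. Direct Methods with Overlapping Groups.

Let $G=(V,E)$ be a graph on $n\ge2$ vertices, and let $N[i]$ consist of $i$ and its neighbors. Let $\mathcal S(G)$ be the space of real symmetric matrices with $a_{ij}=0$ whenever $j\notin N[i]$. The *optimum* $p_*(G)$ is the least $p$ for which some $n$ by $p$ matrix $D$ makes $A\mapsto AD$ injective on $\mathcal S(G)$. Logarithms are natural unless a base is shown.

A *group* is a subset $C$ of $V$. Its direction $d$ is its indicator vector, so that $(Ad)_i$ is the sum of $a_{ij}$ over $j\in C\cap N[i]$.

**Definition.** A group $C$ *reads* the pair $(i,j)$ if $C\cap N[i]=\{j\}$. It reads the edge $ij$ if it reads $(i,j)$ or $(j,i)$. A *direct cover* is a family of groups which reads every edge and every pair $(i,i)$. The least size of a direct cover is $p_d(G)$.

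**Covering Problem:** Find a direct cover with as few groups as possible.

These are the general direct methods of Coleman and Moré [1982]. They are as accurate as differencing one column at a time. Indeed, if the Hessian of $f$ lies in $\mathcal S(G)$ everywhere, then $\partial_if$ depends only on the variables in $N[i]$. Hence $\partial_if(x+hd)=\partial_if(x+he_j)$ whenever $C$ reads $(i,j)$.

A group reads at most one pair in each row. Also, a direct cover restricts to a direct cover of every induced subgraph.

Given an ordering of $V$, let $B_i$ consist of $i$ and its earlier neighbors. Let $\kappa(G)$ be the minimum over all orderings of $\max_i|B_i|$. The smallest-last ordering attains this minimum, and $\kappa(G)-1$ is the largest minimum degree of an induced subgraph, that is, the degeneracy. The next lemma is the symmetric form of an observation of Musco and Ramesh [2026].

**Lemma 2.1.** $\kappa(G)/2<p_*(G)\le\kappa(G)$.

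**Proof:** Let $W$ induce a subgraph of minimum degree $\kappa-1$. Matrices supported on this subgraph have at least $|W|(\kappa+1)/2$ free elements, and $p$ products give at most $p|W|$ equations for them. This proves the lower bound.

For the upper bound, choose $D$ with $\kappa$ columns so that any $\kappa$ rows are independent. Solve for the rows of $A$ from last to first. By symmetry, the only unknowns left in row $i$ are those in $B_i$. ■

Our constructions use a division of the vertices into levels. The case $m=0$ below is the familiar decomposition into logarithmically many layers (Barenboim and Elkin [2010]).

**Lemma 2.2.** If $\kappa(G)\le k$, then one can find in polynomial time integers $\ell_i$ with $0\le\ell_i\le\log_2(2n)$ such that
$$|\{j\in N[i]:\ell_j\ge\ell_i-m\}|\le 8k\,2^m\qquad\text{for all } i\in V \text{ and integers } m\ge0.\tag{2.1}$$

**Proof:** Start with all $\ell_i=0$, and increase $\ell_i$ by one whenever (2.1) fails at $i$. Put $w_i=2^{\ell_i}$. We claim that throughout the process
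$$w_i\le1+\frac1{4k}\sum_{j:\,ij\in E}\min(w_i,w_j)\qquad\text{for all }i.\tag{2.2}$$
This holds initially. If (2.1) fails at $i$, then at least $8k2^m$ neighbors satisfy $w_j\ge2^{-m}w_i$, so $\sum_j\min(2w_i,w_j)\ge8kw_i$. Thus (2.2) holds at $i$ after $w_i$ is doubled. The other right-hand sides do not decrease.

Charging each edge to its later endpoint in a smallest-last ordering gives $\sum_{ij\in E}\min(w_i,w_j)\le k\sum_iw_i$. Summing (2.2) now yields $\sum_iw_i\le2n$. This bounds the levels and the number of steps. ■

The effect of overlap can already be seen on the bipartite graph used by Coleman and Moré in their hardness proofs. Given a graph $G_0$ on $m$ vertices with chromatic number $\chi\ge3$, form $G$ by replacing each edge with $m$ paths of length two. Then $\kappa(G)\le3$, while their Theorems 3.3 and 7.2 show that direct and triangular substitution methods based on partitions need $\chi$ groups. If $G_0$ is complete, this is at least $n^{1/3}$.

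**Theorem 2.3.** For this graph, $\log_2\chi\le p_d(G)\le2\lceil\log_2\chi\rceil+1$. Unless P = NP, no polynomial algorithm approximates $p_d$ within a constant factor.

**Proof:** Color $G_0$ with binary strings of length $\lceil\log_2\chi\rceil$. For each position and each bit, form the group of vertices of $G_0$ with that bit in that position. Add the group of all new vertices. This is a direct cover.

Conversely, consider a direct cover with $p<m$ groups. Suppose that adjacent vertices $u,v$ of $G_0$ lie in the same groups. Then $(w,u)$ is not read for any of the $m$ new vertices $w$ between them. So all $m$ pairs $(u,w)$ must be read, which is impossible. Hence $\chi\le2^p$, and this is trivial if $p\ge m$.

An estimate $\tilde p$ with $p_d\le\tilde p\le cp_d$ would give $\chi\le2^{\tilde p}\le8^c\chi^{2c}$. Then $\min(m,2^{\tilde p})$ approximates $\chi$ within $8^cm^{1-1/(2c)}$. Approximation within $m^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman [2007]). ■

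## 3. An Algorithm for the Covering Problem.

The algorithm has two phases. The first reads all but about $\log n$ of the required elements in each row. In the second, each row reserves a few groups and forbids its later neighbors to join them. A vertex has few earlier neighbors, so few groups are forbidden to it.

**Algorithm.** Let $k=\kappa(G)$, $b=8k$, and $u=\lceil\log(4n)\rceil$. Order the vertices by nonincreasing level, using Lemma 2.2, so that $|B_i|\le b$.

a) If $b\ge u$, form $q=\lceil eb(2+\log(b/u))\rceil$ groups for each level $a$. Each of them contains each vertex of level at least $a$ independently with probability $1/b$. In either case, let $J_i$ be the set of $j\in B_i$ for which $(i,j)$ has not been read.

b) Create $q'=10bu$ empty groups. Each vertex $v$ draws a set $R_v$ containing each of these groups independently with probability $1/b$.

c) Process the vertices $v$ in order. Let $F_v$ be the set of groups reserved by earlier neighbors of $v$, and put $v$ in the groups of $R_v\setminus F_v$. Then, for each $j\in J_v$, let $v$ reserve the first group, if there is one, in
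$$(R_j\setminus F_j)\setminus\bigcup_{w\in B_v\setminus\{j\}}R_w .\tag{3.1}$$

**Theorem 3.1.** For every graph $G$, the algorithm produces with probability at least $1/2$ a direct cover of size $O(k\log n\log(2+k/\log n))$, where $k=\kappa(G)$.

**Proof:** There are $O(\log n)$ levels, so the number of groups is as stated. It suffices to read $(i,j)$ for all $i$ and all $j\in B_i$.

We first show that with probability at least $3/4$ all the sets $J_i$ have fewer than $u$ elements. This is trivial if $b<u$. Otherwise fix $J\subset B_i$ with $|J|=u$. By (2.1), at most $b$ members of $N[i]$ are eligible for a group of level $\ell_i$. Such a group therefore reads $(i,j)$ for some $j\in J$ with probability at least $(u/b)(1-1/b)^{b-1}\ge u/(eb)$. Hence
$$\Pr(|J_i|\ge u)\le\Big(\frac{eb}u\Big)^u e^{-qu/(eb)}\le e^{-u}\le\frac1{4n}.$$

Now fix an outcome of step a) with all $|J_i|<u$. Then $|F_j|\le bu$ for all $j$. A group reserved by $v$ for $j$ contains $j$ and no other member of $B_v$, and no later neighbor of $v$ joins it. So it reads $(v,j)$. It remains to bound the probability that (3.1) is empty.

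Let $Z$ be the set of groups lying in no $R_w$ with $w\in B_v\setminus\{j\}$. Each group lies in $Z$ independently with probability at least $1/e$. Both $Z$ and $F_j$ are determined by the sets $R_w$ with $w\ne j$. Thus (3.1) is empty with probability
$$\mathbf E\,(1-1/b)^{|Z\setminus F_j|}\le4^u\,\mathbf E\,(1-1/b)^{|Z|}\le4^ue^{-q'/(eb)}\le e^{-2u}\le\frac1{16n^2}.$$
A union bound over the pairs $(v,j)$ completes the proof. ■

The output can be checked in polynomial time, so the algorithm can be repeated until it succeeds. By Lemma 2.1 it is an $O(\log^2n)$-approximation algorithm for the covering problem.

## 4. Lower Bounds for Direct Methods.

We now show that every factor in Theorem 3.1 is needed. For small $k$ we adapt the counting argument for approximate membership testers of Carter, Floyd, Gill, Markowsky, and Wegman [1978].

**Lemma 4.1.** If $m$ is sufficiently large and $2\le k\le m^{1/3}$, there is a graph $G$ with at most $m^3$ vertices such that $\kappa(G)\le k+1$ and $p_d(G)>\frac14(k-1)\log_2m$.

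**Proof:** Let $T=\lfloor\frac14(k-1)\log_2m\rfloor$, and fix $T$ subsets of $\{1,\dots,m\}$. Call a tuple $(j_1,\dots,j_k)$ *blocked* if $j_k$ differs from its other members and every subset containing $j_k$ contains one of them.

For a subfamily $U$ of the $T$ subsets, let $K(U)$ be the set of points which lie in no subset outside $U$. Draw a tuple uniformly, and let $U$ be the subfamily of subsets meeting $\{j_1,\dots,j_{k-1}\}$. These $k-1$ points lie in $K(U)$. Summing over the possible values of $U$ gives
$$\Pr\big(|K(U)|\le\sqrt m\big)\le2^Tm^{-(k-1)/2}\le1/2 .$$
The tuple is therefore blocked with probability at least $(\sqrt m-k)/(2m)\ge1/(4\sqrt m)$.

Draw $m^2$ tuples independently. There are $2^{Tm}$ choices for the subsets, and $2^{Tm}\exp(-m^{3/2}/4)<1$. So there is a list of $m^2$ tuples which contains a blocked tuple for every choice.

Let $G$ consist of the $m$ points and, for each tuple in the list, $T+1$ new vertices adjacent to its members. Given $T$ groups, take a tuple blocked by their restrictions to the $m$ points. No pair $(w,j_k)$ is read for its $T+1$ new vertices $w$, and the pairs $(j_k,w)$ cannot all be read. ■

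For larger $k$ we construct a random graph with about $\log k$ layers. A group which is useful in one layer interferes with the smaller layers, so it can be useful in only a few of them. The use of many scales is suggested by the lower bound for radio broadcast of Alon, Bar-Noy, Linial, and Peleg [1991]. Here we must also deal with the freedom to read each element in either of two rows.

We use two standard facts about independent Bernoulli variables with means $\pi_e$. Increasing events are positively correlated (Harris [1960]). And if changing one variable changes a function $Y$ by at most $c$, then
$$\Pr(Y\le\mathbf EY-\lambda)\le\exp\Big(-\frac{\lambda^2}{2c^2\sum_e\pi_e+2c\lambda/3}\Big)\tag{4.1}$$
(see Warnke [2016]).

In the next two lemmas $k$ is sufficiently large. Set $L=\lfloor(\log k)/20\rfloor$ and choose an integer $g$ with $k^2\le2^g<2k^2$. Take disjoint *layers* $V_1,\dots,V_L$ of sizes $n_a=2^{a+g}$, and let $\nu=\sum_an_a$. Then
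$$n_a\ge\nu k^{-1/25},\qquad \nu\le k^3,\qquad n_L^2\le k^5 .$$

**Lemma 4.2.** There is a graph $H$ on $V_1\cup\dots\cup V_L$ with $\kappa(H)\le3k$ and the following property. Let $h$ be an integer with $1\le h\le L$, and let $T=\lfloor hkL/64\rfloor$. For any $T$ groups, at least $L/2$ of the layers $V_a$ span at least $kn_ae^{-h}/10$ edges which are read by none of the groups.

**Proof:** Join distinct vertices of $V_a$ and $V_b$ independently with probability $k/n_{\max(a,b)}$. A vertex of $V_a$ has at most $2k$ expected neighbors in $V_1\cup\dots\cup V_a$. By Chernoff's bound, $\kappa(H)\le3k$ with probability $1-o(1)$. Note also that $\sum_e\pi_e\le2k\nu$ and $T\le k\log^2k$.

*Large groups.* Let $z=\lceil\nu\log^2k/k\rceil$, and call a group *large* if it has at least $2z$ members and *small* otherwise. The expected number of edges between two disjoint sets of size $z$ is at least $z\log^2k$. The probability that there are at most $z$ is at most $\exp(-z\log^2k/8)$, and there are at most $\nu^{2z}$ pairs of sets. So with probability $1-o(1)$ every such pair is joined by more than $z$ edges.

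A large group $C$ then reads pairs in fewer than $z$ rows. Otherwise $z$ such rows, together with $z$ members of $C$ outside them, would be two sets joined by at most $z$ edges. Thus the large groups among any $T$ groups read at most
$$Tz=O(\nu\log^4k)=o(kn_ae^{-h})$$
edges. It is enough to prove the assertion for small groups, with $1/8$ in place of $1/10$.

*A fixed family of small groups.* Fix $h$ and small groups $C_1,\dots,C_T$ before drawing $H$. Call a vertex *heavy* if it lies in more than $r=k^{1/10}$ groups. There are at most $2zT/r=o(n_1)$ heavy vertices. Let $C_t'$ be $C_t$ with the heavy vertices removed, and define
$$x_{ta}=\frac{k\,|C_t'\cap V_a|}{n_a},\qquad X_{ta}=\sum_{b\ge a}x_{tb},\qquad\psi(y)=-\log(1-e^{-y}).$$
The function $\psi$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/6$. Hence, omitting terms with $x_{ta}=0$,
$$\sum_ax_{ta}\,\psi(X_{ta}/2)\le\int_0^\infty\psi(y/2)\,dy<4\qquad\text{for each }t.\tag{4.2}$$

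Give a vertex $j\in V_a$ the cost
$$c_j=\sum_{t:\,j\in C_t'}\psi(X_{ta}/2).$$
The average cost in $V_a$ is $k^{-1}\sum_tx_{ta}\psi(X_{ta}/2)$. By (4.2), these averages have sum at most $4T/k\le hL/16$. So at least $L/2$ layers have average cost at most $h/8$. Fix such a layer $V_a$.

At least three quarters of the vertices of $V_a$ have cost at most $h/2$. From these remove the heavy vertices, and also the at most $3T=o(n_1)$ vertices which lie in some $C_t'$ with $|C_t'\cap V_a|\le3$. The remaining set $Q$ has at least $(3/4-o(1))n_a$ vertices.

For distinct $i,j\in Q$, let $\mathcal E_{ij}$ be the event that

- $ij$ is an edge,
- every $C_t'$ containing $j$ contains a neighbor of $i$ other than $j$, and
- every $C_t'$ containing $i$ contains a neighbor of $j$ other than $i$.

Since $i$ and $j$ are not heavy, this event implies that no $C_t$ reads the edge $ij$. If $j\in C_t'$, then $x_{ta}\ge4k/n_a$. The probability that $i$ has no neighbor in $C_t'\setminus\{i,j\}$ is therefore at most
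$$\exp(-X_{ta}+2k/n_a)\le\exp(-X_{ta}/2).$$
The same holds with $i$ and $j$ exchanged. Harris's inequality gives
$$\Pr(\mathcal E_{ij})\ge\frac k{n_a}e^{-c_i-c_j}\ge\frac k{n_a}e^{-h}.$$
So the number $Y$ of unordered pairs for which $\mathcal E_{ij}$ holds has $\mathbf EY\ge kn_ae^{-h}/4$.

*All families of small groups.* Adding an edge $vw$ changes $Y$ by at most $2r+1$. To see this, suppose that it makes $\mathcal E_{vj}$ true, where $j\ne w$. Then before the addition, $j$ was the only neighbor of $v$ in some $C_t'$ containing $w$. There are at most $r$ such groups, and each accounts for at most one $j$. The same applies to the events $\mathcal E_{wj}$, and the only other event affected is $\mathcal E_{vw}$.

Apply (4.1) with $c=3r$ and $\lambda=kn_ae^{-h}/8$. Since $\nu k^{0.91}/8\le\lambda\le k\nu$, we obtain
$$\Pr(Y<kn_ae^{-h}/8)\le\exp(-\Omega(\nu k^{0.62})).$$
There are at most $(\nu+1)^{2zT}=\exp(O(\nu\log^5k))$ families of small groups. A union bound over these families, the layers, and $h$ completes the proof. ■

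The graph $H$ has order polynomial in $k$. To obtain the factor $\log n$ we stack copies of $H$ so that they cannot share many groups. A similar recursion gives graphs of bounded treewidth with large star chromatic number (Albertson, Chappell, Kierstead, Kündgen, and Ramamurthi [2004]). We need in addition a small family of sets along which to attach the copies.

**Lemma 4.3.** Let $h$ and $T$ be as in Lemma 4.2, and let $s=\lceil he^h\rceil$. For every $m\ge0$ there is a graph $G_m$ with at most $k^{6m}$ vertices such that
$$\kappa(G_m)\le3k+msL,\qquad p_d(G_m)\ge mT/2 .$$

**Proof:** Let $\mathbb F$ be the field with $n_L$ elements. Choose maps $\phi_a:\mathbb F\to V_a$ whose fibers have equal size, and distinct elements $z_{ar}\in\mathbb F$ for $1\le a\le L$ and $1\le r\le s$. For $x,y\in\mathbb F$ let $S_{xy}$ be the set of the points $\phi_a(x+yz_{ar})$. When $x$ and $y$ are uniform, these $sL$ points are pairwise independent, and $s$ of them are uniform in each layer.

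Let $G_0$ have no vertices, with $\kappa(G_0)=p_d(G_0)=0$. Form $G_{m+1}$ from $H$ by adding, for each $(x,y)$, a copy of $G_m$ with all of its vertices joined to all of $S_{xy}$. The bound on the order follows by induction. So does the bound on $\kappa$, if we order the vertices of $H$ first.

Let $C_1,\dots,C_p$ be a direct cover of $G_{m+1}$. Let $I_t$ be the set of vertices $i$ of $H$ such that $C_t$ reads $(i,j)$ in $G_{m+1}$ for some vertex $j$ of $H$. Put $f_t=\sum_a|I_t\cap V_a|/n_a$. We claim that
$$\sum_t\min(1,sf_t)\ge T.\tag{4.3}$$

Suppose not. Then fewer than $T$ groups have $sf_t\ge1$, and the other groups satisfy $\sum f_t<T/s\le kLe^{-h}/64$. Apply Lemma 4.2 to the groups with $sf_t\ge1$, restricted to $H$. The edges which they leave unread must be read by the other groups. Each such edge inside $V_a$ uses a different pair $(t,i)$ with $i\in I_t\cap V_a$. Hence the other groups satisfy $\sum f_t\ge(L/2)ke^{-h}/10$. This contradiction proves (4.3).

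The number of the $sL$ sample points that lie in $I_t$ has mean $\mu=sf_t$ and variance at most $\mu$. By the Cauchy–Schwarz inequality it is positive with probability at least $\mu/(1+\mu)\ge\min(1,\mu)/2$. So some $S_{xy}$ meets at least $T/2$ of the sets $I_t$.

If $i\in I_t\cap S_{xy}$, then $C_t$ contains no neighbor of $i$ outside $H$. Thus $C_t$ is disjoint from the copy of $G_m$ attached to $S_{xy}$. The remaining groups must form a direct cover of this copy, and therefore $p\ge p_d(G_m)+T/2$. ■

**Theorem 4.4.** For $3\le k\le n^{1/10}$,
$$\max\{p_d(G):|V|=n,\ \kappa(G)\le k\}=\Theta\big(k\log n\,\log(2+k/\log n)\big),$$
with absolute implied constants.

**Proof:** The upper bound is Theorem 3.1. For the lower bound we may assume that $n$ is large, and we may add isolated vertices. If $k<40\log n$, use Lemma 4.1 with $m=\lfloor n^{1/3}\rfloor$ and with $k-1$ in place of $k$.

Otherwise use Lemma 4.3 with $k'=\lfloor k/4\rfloor$ in place of $k$, and with
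$$m=\Big\lfloor\frac{\log n}{6\log k'}\Big\rfloor,\qquad h=\min\Big\{L,\ \Big\lfloor\frac12\log\frac{k'}{\log n}\Big\rfloor\Big\}.$$
Both numbers are at least one, and $G_m$ has at most $n$ vertices. Since $mL\le\log n$ and $s\le e^{2h}\le k'/\log n$, we have $\kappa(G_m)\le4k'\le k$. Finally $mL=\Omega(\log n)$ and $h=\Omega(\log(2+k/\log n))$, so $mT/2$ has the required order. ■

**Corollary 4.5.** The maximum of $p_d(G)/p_*(G)$ over graphs of order $n$ is $\Theta(\log^2n)$.

**Proof:** Combine Lemma 2.1 with Theorem 3.1, and with Theorem 4.4 for $k=\lfloor n^{1/10}\rfloor$. ■

## 5. Magnification of Errors.

We now allow arbitrary directions and arbitrary recovery procedures. Truncation error limits the size of the steps. After scaling, we therefore call $D$ *admissible* if its elements have absolute value at most one. The data are $AD+Z$, where $Z$ is an unknown error.

**Definition.** The *magnification* of $D$ is the supremum of $\|A\|_F/\|AD\|_F$ over nonzero $A\in\mathcal S(G)$. The least number of columns of an admissible matrix with magnification at most $K$ is $p_K(G)$.

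If the magnification is $K$, then least squares recovers $A$ with error at most $K\|Z\|_F$. No procedure guarantees a smaller factor, because zero data are consistent with both $A$ and $-A$, with errors of norm $\|AD\|_F$. The same argument applies to a method which chooses its directions adaptively: take $D$ to be its choices on zero data. A direct cover has magnification at most $\sqrt2$.

Our upper bound uses a separate set of random directions for each block of consecutive levels. Musco and Ramesh [2026] use separate directions for each layer in a different problem, in which the products are exact but $A$ is not sparse.

**Lemma 5.1.** If $\kappa(G)\le k$, $k\ge\max(2,\log n)$, and $K\ge1$, then $p_K(G)=O(k+k\log n/\log(kK))$.

**Proof:** Take the levels of Lemma 2.2. Let $\Gamma$ be an $n$ by $q$ matrix of independent random signs, and let $\Gamma_J$ be its submatrix with rows in $J$. There are absolute constants $C,c>0$ such that, with probability at least $1-2e^{-cx^2}$, every unit vector $v$ satisfies
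$$\big|\,\|v^{\mathsf T}\Gamma_J\|-\sqrt q\,\big|\le C\sqrt{|J|}+x$$
(Vershynin [2012], Theorem 5.39).

Take $x=\sqrt q/4$, and let $q\ge9k$ be a sufficiently large constant multiple of $k$. By (2.1) and a union bound, we can fix $\Gamma$ so that for all $i$ and all $m\ge1$:

- $\|v^{\mathsf T}\Gamma\|\ge\frac12\sqrt q\,\|v\|$ if $v$ is supported on $\{j\in N[i]:\ell_j\ge\ell_i\}$;
- $\|v^{\mathsf T}\Gamma\|\le2\sqrt{q2^m}\,\|v\|$ if $v$ is supported on $\{j\in N[i]:\ell_j=\ell_i-m\}$.

Divide the levels into blocks of $t=1+\lfloor\log_{10}(K\sqrt k)\rfloor$ consecutive integers. For the block starting at $a_0$, use the $q$ columns of $\Gamma$ with the rows of level below $a_0$ set to zero. The resulting matrix $D$ has the stated number of columns.

Let $i$ have level $a$ in this block, and let $y_i$ be row $i$ of the corresponding $q$ products. Let $u_i$ be the part of row $i$ of $A$ in columns of level at least $a$, and let $v_{im}$ be the part in columns of level $a-m$. Then
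$$\|u_i\|\le\frac2{\sqrt q}\|y_i\|+4\sum_{m=1}^{a-a_0}2^{m/2}\|v_{im}\|.$$
Put $\alpha_a^2=\sum_{\ell_i=a}\|u_i\|^2$, and let $\beta^2$ be the sum of $\|y_i\|^2$ over all vertices of the block. By the symmetry of $A$, we have $\sum_{\ell_i=a}\|v_{im}\|^2\le\alpha_{a-m}^2$. Minkowski's inequality now gives
$$\alpha_a\le\frac{2\beta}{\sqrt q}+4\sum_{m=1}^{a-a_0}2^{m/2}\alpha_{a-m}.$$
Since $4\sum_{m\ge1}(\sqrt2/10)^m<0.7$, induction shows that $\alpha_a\le2\beta\,10^{a-a_0}/\sqrt q$. Summing over the levels and the blocks,
$$\|A\|_F^2\le2\sum_a\alpha_a^2\le\frac9q\,100^{t-1}\|AD\|_F^2\le K^2\|AD\|_F^2.\qquad■$$

The lower bound holds even if we only ask that each element be accurate. Let $\|A\|_{\max}$ be the largest absolute value of an element of $A$.

**Lemma 5.2.** Let $k\ge2$, $1\le M\le k$, and $K\ge1$. There is a graph $G$ with at most $(kK)^{23M}$ vertices and $\kappa(G)<k+M$ such that every admissible $D$ satisfying
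$$\|A\|_{\max}\le K\|AD\|_F\qquad\text{for all }A\in\mathcal S(G)\tag{5.1}$$
has at least $Mk/2$ columns.

**Proof:** Let $R=\lceil289k^{12}K^4\rceil$, and let $H_0$ have no vertices. Form $H_{m+1}$ from a clique $W$ of size $k$ by adding, for each $i\in W$, $R$ copies of $H_m$ with all of their vertices joined to $i$. The graph $G=H_M$ has at most $(2kR)^M\le(kK)^{23M}$ vertices. Ordering $W$ first shows that $\kappa(G)<k+M$.

We may assume that $D$ has $p\le k^2$ columns. Put $\sigma=1/(4kK)$ and $\gamma=\lfloor k/2\rfloor+1$. We prove by induction on $m$ that an admissible matrix with $p$ columns which satisfies (5.1) on $H_m$ has at least $m\gamma$ singular values not less than $\sigma$. This implies the lemma, and it is trivial for $m=0$.

Let $D$ satisfy (5.1) on $H_{m+1}$, and set $d=m\gamma$. Let $Q\subset\mathbb R^p$ be spanned by the right singular vectors of $D$ with singular values at least $\sigma$. Suppose that $\dim Q\le d+\lfloor k/2\rfloor$. Let $D'$ be obtained by projecting the rows of $D$ onto $Q$, so that $\|D-D'\|_2\le\sigma$.

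For $i\in W$, let $D_i$ and $D_i'$ consist of the rows of $D$ and $D'$ in the copies joined to $i$. Condition (5.1) is inherited by induced subgraphs. By induction, therefore,
$$D_i^{\mathsf T}D_i\succeq\sigma^2(P_1+\dots+P_R),$$
where the $P_r$ are orthogonal projections of rank $d$. Their sum has trace $Rd$ and eigenvalues at most $R$. If $d\ge1$, its $d$-th largest eigenvalue is thus at least $R/p$. It follows that $D_i'$ has $d$ singular values not less than
$$\sigma\big(\sqrt{R/p}-1\big)\ge\tau:=4k^4K .$$
Let $Q_i\subset Q$ be the $d$-dimensional space spanned by the corresponding right singular vectors.

Consider symmetric matrices $A_0$ supported on $W\times W$. Requiring row $i$ of $A_0D'$ to lie in $Q_i$ for every $i\in W$ imposes at most $k\lfloor k/2\rfloor<k(k+1)/2$ linear conditions. So there is a solution with $\|A_0\|_F=1$. It satisfies $\|A_0\|_{\max}\ge1/k$ and $\|A_0D'\|_F^2\le kp$.

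For each $i\in W$, choose a vector $z_i$ supported on the copies joined to $i$, with
$$z_i^{\mathsf T}D'=-e_i^{\mathsf T}A_0D',\qquad\|z_i\|\le\|e_i^{\mathsf T}A_0D'\|/\tau .$$
Set
$$A=A_0+\sum_{i\in W}\big(e_iz_i^{\mathsf T}+z_ie_i^{\mathsf T}\big)\in\mathcal S(H_{m+1}).$$
The rows of $AD'$ in $W$ vanish. Every row of $D'$ has squared norm at most $p$, and $\sum_i\|z_i\|^2\le kp/\tau^2$. Hence $\|A\|_F\le2$ and $\|AD'\|_F\le p\sqrt k/\tau\le\sigma$. Therefore
$$K\|AD\|_F\le K\big(\|AD'\|_F+\sigma\|A\|_F\big)\le\frac3{4k}<\|A\|_{\max},$$
contrary to (5.1). Thus $\dim Q\ge d+\gamma$. ■

**Theorem 5.3.** For $\max(2,\log n)\le k\le n$ and $K\ge1$,
$$\max\{p_K(G):|V|=n,\ \kappa(G)\le k\}=\Theta\Big(k+\frac{k\log n}{\log(kK)}\Big),$$
with absolute implied constants.

**Proof:** The upper bound is Lemma 5.1. For the lower bound, let $M=\lfloor\log n/(23\log(kK))\rfloor$. If $M=0$, use a clique of size $k$ and Lemma 2.1. Otherwise $k\ge16$ and $M\le\lfloor k/2\rfloor$, and we use Lemma 5.2 with $\lfloor k/2\rfloor$ in place of $k$. In both cases add isolated vertices to reach order $n$. ■

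Since $\|AD\|_{\max}\le\|AD\|_F$, the lower bound also holds when both errors are measured in the maximum norm. In particular, suppose that $\log n\le k\le n^{o(1)}$. For every constant $C$ there is a $c>0$ such that, for large $n$, some structure forces every method with at most $Ck$ admissible directions to magnify errors by more than $n^c$.

## 6. Substitution Methods.

Coleman and Moré [1982] proved that a triangular substitution method needs at least $\kappa(G)$ groups, and they observed that this bound was nearly attained on their test problems. The example before Theorem 2.3 shows that it is not nearly attained in general. With overlapping groups, known erasure codes close most of the gap.

Given a family of groups, call $B\subset V$ *peelable* if its members can be deleted one at a time, each being the only remaining member of $B$ in some group. If all the sets $B_i$ of an ordering are peelable, then $A$ is found by substitution. We process the rows from last to first, and each element of row $i$ with column in $B_i$ is in turn the only unknown in one component of a product.

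We use the following consequence of Walzer [2021, Theorem 1], a result in the line of the erasure codes of Luby, Mitzenmacher, Shokrollahi, and Spielman [2001]. For every $\eta>0$ and all sufficiently large $m$, there is a probability distribution on the subsets of a set of at most $(1+\eta)m$ groups with this property: if $m$ vertices choose their groups independently from the distribution, then they form a peelable set with probability at least $1-\eta$. The same is then true of fewer vertices.

**Theorem 6.1.** For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every graph $G$ has a substitution method with at most
$$(1+\epsilon)k+C_\epsilon\log(2k)\log n$$
groups, where $k=\kappa(G)$.

**Proof:** Use a smallest-last ordering, so that $|B_i|\le k$. Fix a small $\eta$ and then a large $m$. Create $\lceil(1+\eta)k/m\rceil$ buckets, each with its own set of at most $(1+\eta)m$ groups. Every vertex chooses a bucket uniformly, and then chooses groups of that bucket from the above distribution. This uses at most $(1+\eta)^2k+2m$ groups.

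Call a bucket *good* for $i$ if it contains at most $m$ members of $B_i$ and they form a peelable set. Let $J_i$ consist of the members of $B_i$ in the other buckets. The number of other members of $B_i$ sharing a bucket with a given member is binomial with mean at most $m/(1+\eta)$. So if $m$ is large, $\mathbf E|J_i|\le2\eta k$.

Changing the choices of one vertex changes $|J_i|$ by at most $2m$. By the bounded differences inequality (McDiarmid [1989]), $|J_i|$ exceeds its mean by more than $m\sqrt{2k\log(4n)}$ with probability at most $1/(4n)$. We may thus fix the choices so that for all $i$,
$$|J_i|\le u:=\min\big\{k,\ \lceil3\eta k+m^2\eta^{-1}\log(4n)\rceil\big\}.$$

We finish with random selective families, as in Komlós and Greenberg [1985]. For each $w=1,2,4,\dots$ with $w\le u$, add
$$q_w=\big\lceil12w\log(eu/w)+6\log(4n^2)\big\rceil$$
groups, each containing each vertex independently with probability $1/(2w)$. If $w\le|J|<2w$, such a group meets $J$ in exactly one vertex with probability at least $1/(2e)>1/6$. Each $J_i$ has at most $(eu/w)^{2w}$ subsets of these sizes.

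By a union bound, with probability at least $3/4$ every nonempty subset of every $J_i$ meets some new group in exactly one vertex. Then every $B_i$ is peelable. Finally, $\sum_wq_w=O(u+\log(2u)\log n)$ with an absolute constant, so it suffices to take $\eta$ to be a small multiple of $\min(\epsilon,1)$. ■

By Lemma 2.1, substitution is therefore within a factor $2+o(1)$ of the optimum over all methods whenever $k/(\log n\log\log n)\to\infty$.

## 7. Concluding Remarks.

The polynomial losses of coloring methods come from the requirement that the groups form a partition. Without it, a direct method is always within a factor $O(\log^2n)$ of the optimum, and in the worst case this factor is needed. For $k\ge\log n$, Theorem 5.3 shows that part of this loss is shared by every stable method.

Our bounds concern the worst case. We have not optimized the constants or made numerical tests, and coloring heuristics may well be better on small or regular structures. A natural experiment would be to use the reservation step of Section 3 to complete a partial coloring.

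Several questions remain. We do not know the order of the worst-case value of $p_K$ when $k$ is much smaller than $\log n$, or whether Lemma 5.1 holds in the maximum norm. Theorems 2.3 and 3.1 leave a gap in the approximability of the covering problem. It would also be interesting to know how close substitution with overlapping groups can come to $p_*(G)$ on a random structure.
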